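\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\newcommand{\D}{{\cal D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Worst-Case Dimension Needed to Match Orthogonal Signaling in an $N$ Sensor Gaussian MAC Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ sensors that observe a binary source through independent binary symmetric channels. They report over a real $d$ dimensional Gaussian multiple access channel (MAC), using deterministic binary constellations under individual power constraints. For two sensors, Sardellitti, Takahara and Alajaji found by simulation that one shared dimension outperforms two orthogonal ones. We determine the least $d$ that suffices to match the error probability of orthogonal signaling in every $N$ sensor network. It is $1$ for $N=2$, it is $2$ for $N=3$, and it is $N$ for every $N\ge4$. Hence, from four sensors on, there are networks in which saving even one dimension increases the error probability. This is also the typical situation when the sensors have a common amplitude limit and their crossover probabilities are drawn independently and uniformly from a closed subinterval of $(0,1/2)$. With probability tending to one as $N$ grows, such a network needs all $N$ dimensions at high signal-to-noise ratio (SNR), and its best design in $d=o(N/\log N)$ dimensions has a high SNR loss of $\Theta(N/d)$ dB.
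\end{abstract}

\begin{IEEEkeywords}
Distributed detection, multiple access channel, constellation design, orthogonal signaling, bandwidth, threshold functions, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
A network of sensors that reports on a common event can give each sensor its own channel, or it can let the signals add over a shared one. Sharing saves bandwidth. Because the sensors usually agree, it also lets their signals reinforce one another. In this paper we ask how much bandwidth can be saved with no increase in the probability of a detection error.

Much of the earlier work judges a signaling scheme by an asymptotic or surrogate criterion. For example, \cite{li07} and \cite{liu07} study fusion over a MAC through error exponents in the number of sensors, and \cite{zhang08} allocates power by maximizing the J-divergence. In multiuser detection, high SNR performance is measured by minimum distance \cite{verdu86}, and it is known that there can be more users than dimensions with no loss of distance \cite{ross92}. In digital computation over the air, constellations are chosen to separate the superimposed points that carry different function values \cite{channelcomp}.

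The closest work is that of Sardellitti, Takahara and Alajaji, who treat two sensors. In \cite{sta23} they choose the angle between two planar constellations by minimizing an upper bound on the error probability. In \cite{sta24} they find the one dimensional design that minimizes the exact error probability, and show that the noisier sensor may have to hold back some of its power. In their simulations this design has a lower error probability than orthogonal signaling, although it uses half the bandwidth. They propose the extension to $N$ sensors as future work.

We find exactly how far this bandwidth saving extends. With two or three sensors, one dimension can always be saved. For every $N\ge4$, there are networks in which orthogonal signaling is strictly better than every design in $N-1$ dimensions. For $N\ge5$ the reason is combinatorial. Suppose that the sensors have a common amplitude limit, and that the ideal fusion rule has no ties, uses every sensor and treats no two sensors alike. Then any design that matches orthogonal signaling must itself become orthogonal as the SNR grows. Minimum distance cannot show this, in view of \cite{ross92}, so our proof compares the error terms that come after the dominant ones. We also show that large random networks satisfy the condition on the fusion rule, and that confining them to one dimension costs a power factor exponential in $N$ at high SNR.

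Section~\ref{model} sets up the model. Section~\ref{summary} summarizes the results and Section~\ref{proofs} proves them. Section~\ref{examples} works out three examples, and Section~\ref{conclusions} lists the questions that remain.

\section{System Model}\label{model}
\subsection{Source and Sensors}
We use the model of \cite{sta24}, with $N$ sensors and with bits written as $\pm1$. The source $X$ satisfies $\Pr(X=1)=p_1\in(0,1)$, and $p_0\triangleq1-p_1$. Sensor $i$ observes $X_i$, the output of a binary symmetric channel with input $X$ and crossover probability $\epsilon_i\in(0,1/2)$. These channels are independent. For $x\in\{\pm1\}^N$, let
\begin{equation*}
\theta\triangleq\tfrac12\ln\frac{p_1}{p_0},\quad w_i\triangleq\tfrac12\ln\frac{1-\epsilon_i}{\epsilon_i},\quad \xi(x)\triangleq\theta+w\cdot x .
\end{equation*}
Every $\theta\in\R$ and $w\in(0,\infty)^N$ arises in this way. With $\mathbf X=(X_1,\dots,X_N)$, we have
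\begin{align}
\mu(x)&\triangleq\Pr(X=1,\mathbf X=x)-\Pr(X=-1,\mathbf X=x)\nonumber\\
&=\kappa\sinh\xi(x),\label{mu}
\end{align}
where $\kappa=2\sqrt{p_0p_1}\prod_i\sqrt{\epsilon_i(1-\epsilon_i)}$.

\subsection{Channel Model}
Sensor $i$ sends $S_i=c_{X_i,i}$, where $c_{1,i},c_{-1,i}\in\R^d$ are fixed and $\E\|S_i\|^2\le P_i^{\max}$. The fusion center receives $\sum_iS_i$ plus independent white Gaussian noise of variance $\sigma^2=N_0/2$ per dimension. After subtracting a constant and dividing by $\sigma$, the received signal is
\begin{equation*}
R=V\mathbf X+Z,\qquad Z\sim{\cal N}(0,I_d),
\end{equation*}
where $V$ has columns $v_i=(c_{1,i}-c_{-1,i})/(2\sigma)$.

Let $q_i=\Pr(X_i=1)$. For a given $v_i$ the power is least when $\E S_i=0$, so the constraint becomes
\begin{equation}\label{power}
\|v_i\|\le A_i,\qquad A_i^2\triangleq\frac{P_i^{\max}}{2N_0q_i(1-q_i)} .
\end{equation}
The power computation in \cite{sta24} has $p_0p_1$ in place of $q_i(1-q_i)$. This only changes the value of $A_i$, so our results hold under either convention. A \emph{common amplitude limit} means that $A_i=A$ for all $i$. It amounts to equal power limits under the convention of \cite{sta24}, and under both conventions if the source is uniform.

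A \emph{network} is a choice of $\theta$, $w$ and $A_1,\dots,A_N>0$. A \emph{design} is a matrix $V$ satisfying \eqref{power}. \emph{Orthogonal signaling} is the design $\mathrm{diag}(A_1,\dots,A_N)$.

\subsection{Maximum-a-Posteriori Detection}
Let $\phi$ be the standard Gaussian density on $\R^d$ and $Q$ the scalar Gaussian tail function. The maximum-a-posteriori (MAP) detector has error probability
\begin{equation}\label{Pe}
P_e(V)=\frac12-\frac12\int\Big|\sum_x\mu(x)\phi(y-Vx)\Big|\,dy .
\end{equation}
Let $G=V^TV$, and define
\begin{equation}\label{W}
\nu(x)\triangleq\mu(x)e^{-x^TGx/2},\qquad W(t)\triangleq\sum_x\nu(x)e^{t\cdot x}.
\end{equation}
The sum in \eqref{Pe} equals $\phi(y)W(V^Ty)$. Thus the detector outputs the sign of $W(V^TR)$, and
\begin{equation}\label{PeG}
P_e=\tfrac12-\tfrac12\E|W(Y)|,\qquad Y\sim{\cal N}(0,G).
\end{equation}
In particular $P_e$ depends on $V$ only through $G$, and $G$ can be realized in $\mathrm{rank}(G)$ dimensions.

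We write $P_e^\perp$ for the error probability of orthogonal signaling. A design \emph{matches} orthogonal signaling if $P_e(V)\le P_e^\perp$.

\section{Summary of Main Results}\label{summary}
Let $d^*(N)$ be the least $d$ such that every $N$ sensor network has a $d$ dimensional design that matches orthogonal signaling. Clearly $d^*(N)\le N$. Table~\ref{mainTable} gives its value for all $N\ge2$.

\begin{table}[htbp]
\caption{Worst-Case Dimension Needed to Match Orthogonal Signaling}
\label{mainTable}
\centering
\begin{tabular}{||c||c|c|c||}
\hline\hline
Case & Sensors & $d^*(N)$ & Proved in\\ \hline\hline
I & $N=2,3$ & $N-1$ & Theorem~\ref{caseI}\\ \hline
II & $N=4$ & $4$ & Theorem~\ref{caseII}\\ \hline
III & $N\ge5$ & $N$ & Theorem~\ref{caseIII}\\ \hline\hline
\end{tabular}
\end{table}

A design that is optimal over all dimensions matches orthogonal signaling. So in the networks that establish Cases~II and~III, every optimal design has rank $N$.

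A receiver that knows $\mathbf X$ uses the Chair--Varshney rule $\mathrm{sign}\,\xi(\mathbf X)$ \cite{chair86}. We say that the network has \emph{no ties} if $\xi$ never vanishes. We call $x$ and $x'$ \emph{opposite} if $\xi(x)\xi(x')<0$, and define
\begin{equation*}
\D\triangleq\{(x-x')/2: x,x'\text{ opposite}\}\subseteq\{0,\pm1\}^N .
\end{equation*}
Let $e_1,\dots,e_N$ be the standard basis. A network is \emph{irredundant} if it has no ties and $\D$ contains $e_i$ and $e_i-e_j$ for all $i\ne j$. In words, each report can change the ideal decision, and so can the exchange of any two reports.

Theorem~\ref{caseIII} shows that in an irredundant network with common amplitude limit $A$, every matching design has $G/A^2\to I$ as $A\to\infty$. Theorem~\ref{typical} shows that large random networks are irredundant, and bounds the SNR that they lose in $d$ dimensions.

\section{Proof of Main Results}\label{proofs}
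Proposition~\ref{pairs} bounds the error probability in terms of pairs of constellation points. In Case~I, Proposition~\ref{path} lets us increase the inner products of an orthogonal design until its Gram matrix becomes singular. In Case~II, one low power sensor forces three high power sensors into a plane, where they cannot be kept apart. In Case~III, we show that any limiting departure from orthogonality costs more than it gains, and Proposition~\ref{explicit} supplies the networks. Proposition~\ref{random} then extends the conclusion to random networks.

\subsection{Pairwise Error Bounds}
Let $P_e^\infty\triangleq\frac12-\frac12\sum_x|\mu(x)|$ be the error probability of the ideal rule. Define
\begin{equation*}
\Delta(V)\triangleq P_e(V)-P_e^\infty,\qquad m_x(y)\triangleq|\mu(x)|\phi(y-Vx).
\end{equation*}
Since $a+b-|a-b|=2\min(a,b)$, \eqref{Pe} gives
\begin{equation}\label{Delta}
\Delta(V)=\int\min\Big(\sum_{\xi(x)>0}m_x,\sum_{\xi(x)<0}m_x\Big)dy .
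\end{equation}

\begin{proposition}\label{pairs}
For opposite $x,x'$, the integral $C_{xx'}\triangleq\int\min(m_x,m_{x'})\,dy$ depends on $V$ only through $s=\|V(x-x')\|/2$, and is strictly decreasing in $s$. Moreover,
\begin{gather}
2\min(|\mu(x)|,|\mu(x')|)\,Q(s)\le C_{xx'}\le2Q(s),\label{pairQ}\\
\max C_{xx'}\le\Delta(V)\le\sum C_{xx'},\label{union}
\end{gather}
where the maximum and the sum run over unordered opposite pairs.
\end{proposition}
\begin{IEEEproof}
The optimal test between two Gaussian densities with the same covariance is a threshold test, so
\begin{equation*}
C_{xx'}=\inf_\tau\big[\,|\mu(x)|Q(s-\tau)+|\mu(x')|Q(s+\tau)\big].
\end{equation*}
The infimum is attained when $s>0$, which gives the strict monotonicity. The minimum of the two unweighted densities integrates to $2Q(s)$, which gives \eqref{pairQ}. Finally, \eqref{union} follows from \eqref{Delta} and the inequality $\min(\sum_ia_i,\sum_jb_j)\le\sum_{i,j}\min(a_i,b_j)$ for nonnegative numbers.
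\end{IEEEproof}

\subsection{Case I: $N=2$ and $N=3$}
Write $W=W_i^++W_i^-$, where $W_i^\pm$ collects the terms of \eqref{W} with $x_i=\pm1$. We call sensor $i$ \emph{positive at $G$} if there is no $t\in\R^N$ with $W_i^+(t)<0<W_i^-(t)$.

\begin{proposition}\label{path}
Let $H$ be symmetric, with zero diagonal and nonnegative entries. Let $G(s)=G(0)+sH$ be positive semidefinite for $0\le s\le s_1$. Suppose that, whenever $H_{ij}>0$, sensors $i$ and $j$ are positive at every such $G(s)$. Then the error probability at $G(s_1)$ is at most that at $G(0)$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{appPath}.
\end{IEEEproof}

\begin{theorem}\label{caseI}
$d^*(2)=1$ and $d^*(3)=2$.
\end{theorem}
\begin{IEEEproof}
We first show that $N-1$ dimensions suffice. After relabeling, $\theta\le0$ and $w_1\ge\dots\ge w_N$. We may assume that there are no ties. Indeed, a small decrease of $\theta$ removes them, $P_e$ is continuous in $(\theta,V)$, and the set of designs in $\R^{N-1}$ is compact.

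We start from $G=\mathrm{diag}(A_i^2)$, increase off-diagonal entries as Proposition~\ref{path} allows, and stop as soon as $G$ is singular. An entry cannot increase indefinitely without this happening.

Suppose first that $\mu(x)<0$ whenever $x_1=-1$. This always holds when $N=2$. Then $W_1^-<0$, so sensor~1 is positive at every $G$. If also $\mu(x)<0$ whenever $x_2=-1$, then sensor~2 is positive at every $G$, and we increase $G_{12}$ until $G$ is singular.

Otherwise, for $x'=(x_2,\dots,x_N)$, let $\zeta=\theta+\sum_{k\ge2}w_kx_k$, which is less than $w_1$. Define
\begin{equation*}
r_{x'}\triangleq\frac{\nu(1,x')}{|\nu(-1,x')|}=\frac{\sinh(w_1+\zeta)}{\sinh(w_1-\zeta)}\,e^{-2\sum_{k\ge2}G_{1k}x_k}.
\end{equation*}
The ratio of hyperbolic sines is increasing in $\zeta$. Also,
\begin{equation}\label{Wr}
W(t)=\sum_{x'}n_{x'}(t)\,(r_{x'}e^{2t_1}-1),\qquad n_{x'}(t)>0 .
\end{equation}
Hence sensor $k\ge2$ is positive at $G$ whenever
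\begin{equation}\label{order}
\min_{x':\,x_k=1}r_{x'}\ge\max_{x':\,x_k=-1}r_{x'} .
\end{equation}
Indeed, if $W_k^->0$, then some term of \eqref{Wr} with $x_k=-1$ is positive, and so all terms with $x_k=1$ are positive.

\emph{Two sensors.} Initially $r_+>r_->0$. By \eqref{order} we may increase $G_{12}$ until $G$ is singular or $r_+=r_-$. In the second event, \eqref{Wr} shows that the detector uses only $v_1\cdot R$. Projecting $v_2$ onto the line through $v_1$ then gives a one dimensional design with no larger error probability.

\emph{Three sensors.} Initially
\begin{equation*}
r_{++}\ge r_{+-}\ge r_{-+}\ge r_{--},\qquad r_{-+}>0 .
\end{equation*}
Sensor~2 is positive as long as this chain holds. Increasing $G_{12}$ by $s$ multiplies its first two terms by $e^{-2s}$ and its last two by $e^{2s}$. We continue until $r_{+-}=r_{-+}$. Now \eqref{order} holds for both $k=2$ and $k=3$. The ratios do not depend on $G_{23}$, so we may increase $G_{23}$ until $G$ is singular.

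It remains to treat $N=3$ with $\mu(-1,1,1)>0$. Here $\xi(1,-1,-1)=2\theta-\xi(-1,1,1)<0$, so the ideal rule is the majority vote. Let $x^k$ be the vector whose only $+1$ is in position $k$. Put $\pi_k=|\nu(x^k)\nu(-x^k)|$ and $\omega(x)=|\nu(x)|e^{t\cdot x}$.

The only positive term of $W_k^-$ belongs to $-x^k$, and the only negative term of $W_k^+$ belongs to $x^k$. So $W_k^+<0<W_k^-$ implies, for each $j\ne k$,
\begin{equation*}
\omega(-x^k)>\omega(x^j),\qquad\omega(x^k)>\omega(-x^j).
\end{equation*}
Multiplying these gives $\pi_k>\pi_j$. Thus sensor $k$ is positive unless $\pi_k$ is the unique largest of $\pi_1,\pi_2,\pi_3$.

If some $\pi_k$ is the unique largest, we increase $G_{ij}$, where $i,j$ are the other two sensors. This multiplies $\pi_k$ by $e^{-2s}$ and $\pi_i,\pi_j$ by $e^{2s}$. Once the maximum is attained twice, all three sensors are positive. We then increase the three off-diagonal entries at the same rate. This multiplies every $\pi_k$ by the same factor, so we can continue until $G$ is singular.

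\emph{Lower bound for three sensors.} Take $w=(2,1,1)$, $\theta=-1$ and a common amplitude limit $A$. Then $\D$ contains $e_1$, $e_2$ and $e_1\pm e_2$. For scalars $v_1,v_2\in[-A,A]$, one of $|v_1|$, $|v_2|$ and $\big||v_1|-|v_2|\big|$ is at most $A/2$. By Proposition~\ref{pairs}, every one dimensional design has $\Delta=\Omega(Q(A/2))$, while orthogonal signaling has $\Delta=O(Q(A))$. For large $A$, no one dimensional design matches.
\end{IEEEproof}

For two sensors, the stopping condition $r_+=r_-$ gives exactly the reduced power level $\tilde P_2$ of \cite{sta24}.

\subsection{Case II: $N=4$}
For a large parameter $A$, let $\eta=e^{-\sqrt A}$ and take
\begin{gather*}
A_1=A_2=A_3=A,\qquad A_4=1,\\
w_k=\tfrac12(1+\eta^k)\ \ (k=1,2,3),\qquad w_4=\tfrac32,\\
\theta=w_1+w_2+w_3-\tfrac52 .
\end{gather*}
In this subsection $x$ ranges over $\{\pm1\}^3$, and $T(x)\triangleq\{k:x_k=1\}$. The parameters are chosen so that
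\begin{equation}\label{xi4}
\begin{aligned}
\xi(x,1)&=-1+\sum_{k\in T(x)}(1+\eta^k),\\
\xi(x,-1)&=\xi(x,1)-3 .
\end{aligned}
\end{equation}

\begin{theorem}\label{caseII}
For all sufficiently large $A$, every three dimensional design for this network has $P_e(V)>P_e^\perp$. Hence $d^*(4)=4$.
\end{theorem}
\begin{IEEEproof}
Suppose that matching designs in $\R^3$ exist along a sequence $A\to\infty$. All constants below are independent of $A$. By \eqref{mu} and \eqref{xi4}, every $\mu(x,-1)$ has a negative limit. The number $\mu(x,1)$ has a positive limit if $|T(x)|\ge2$, is positive and of order $\eta^k$ if $T(x)=\{k\}$, and is negative if $T(x)=\emptyset$.

Let $a_x=\sum_{k\le3}x_kv_k$ and $h_x(s)=\mu(x,1)e^s+\mu(x,-1)e^{-s}$. The two terms of \eqref{Pe} that belong to $x$ add up to
\begin{equation}\label{gx}
g_x(y)=e^{-\|v_4\|^2/2}\,\phi(y-a_x)\,h_x\big(v_4\cdot(y-a_x)\big).
\end{equation}

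\emph{Step 1: comparison with an informed receiver.} A receiver that is told $X_1,X_2,X_3$ has error probability
\begin{equation*}
P_g(\|v_4\|)=\tfrac12-\tfrac12\sum_x\int|g_x|=P_e^\infty+\sum_{T(x)\ne\emptyset}C_{(x,1)(x,-1)} .
\end{equation*}
Let $g_x^+$ and $g_x^-$ be the positive and negative parts of $g_x$. As in \eqref{Delta}, $P_e(V)=P_g(\|v_4\|)+\Gamma$, where
\begin{equation*}
\Gamma=\int\min\Big(\sum_xg_x^+,\sum_xg_x^-\Big)dy .
\end{equation*}
With orthogonal signaling, a receiver can decode $X_1,X_2,X_3$ by their signs and then imitate the informed receiver. Thus $P_e^\perp\le P_g(1)+3Q(A)$.

By Proposition~\ref{pairs}, every term of $P_g$ is decreasing. The weights in the term $x=(1,1,1)$ have nonzero limits, so $P_g(1/2)-P_g(1)$ stays bounded away from zero. For large $A$, a matching design therefore satisfies
\begin{equation}\label{Gamma}
\tfrac12\le\|v_4\|\le1,\qquad\Gamma\le3e^{-A^2/2}.
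\end{equation}

\emph{Step 2: $b_k\triangleq v_4\cdot v_k$ is $O(\ln A)$ for $k\le3$.} Let $x=(1,1,1)$, and let $x'$ differ from $x$ only in position $k$. Consider the points $y$ within distance $1/A$ of $(a_x+a_{x'})/2$. They lie within $A+1/A$ of both $a_x$ and $a_{x'}$. The arguments of $h_x$ and $h_{x'}$ in \eqref{gx} lie within $1$ of $-b_k$ and $b_k$, respectively.

In both $h_x$ and $h_{x'}$, the coefficient of $e^s$ has a positive limit and that of $e^{-s}$ has a negative limit. So if $|b_k|$ exceeds a suitable constant, then $g_x(y)$ and $g_{x'}(y)$ have opposite signs and moduli $\Omega(e^{|b_k|-A^2/2})$. Integrating over the ball gives $\Gamma=\Omega(A^{-3}e^{|b_k|-A^2/2})$. The claim follows from \eqref{Gamma}.

\emph{Step 3: the points $a_x$ are far apart.} Let $\tau_x$ be the zero of $h_x$, with $\tau_x=+\infty$ if $T(x)=\emptyset$. Then $\tau_x=O(1)$ if $|T(x)|\ge2$, and $\tau_x=k\sqrt A/2+O(1)$ if $T(x)=\{k\}$. When $\tau_x$ is finite,
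\begin{equation}\label{hx}
h_x(s)=|\mu(x,-1)|\,e^{-s}\big(e^{2(s-\tau_x)}-1\big).
\end{equation}
When $\tau_x$ is infinite, $h_x(s)\le-|\mu(x,-1)|e^{-s}$.

Fix a nonzero $z\in\{0,\pm1\}^3$ and let $\ell=\|\sum_kz_kv_k\|\le3A$. Take the two vectors $x,x'$ whose sets $T$ are $\{k:z_k=1\}$ and $\{k:z_k=-1\}$. Then $\|a_x-a_{x'}\|=2\ell$. The two sets are distinct and disjoint, so one of them has at most one element. Naming the vectors so that $\tau_x<\tau_{x'}$, we get
\begin{equation*}
\tau_x=O(\sqrt A),\qquad\tau_{x'}-\tau_x\ge\sqrt A/2-O(1).
\end{equation*}

Put $s_0=\tau_x+\sqrt A/4$, and consider the unit ball centered at
\begin{equation*}
(a_x+a_{x'})/2+s_0v_4/\|v_4\|^2 .
\end{equation*}
By Step~2, the arguments of $h_x$ and $h_{x'}$ on this ball are both $s_0+O(\ln A)$. By \eqref{hx} and the bound after it, $h_x>0>h_{x'}$ there, with both moduli at least $e^{-O(\sqrt A)}$. The ball lies within $\ell+O(\sqrt A)$ of $a_x$ and of $a_{x'}$. Hence $\Gamma\ge\exp(-\ell^2/2-O(A^{3/2}))$, and \eqref{Gamma} gives
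\begin{equation}\label{sep}
\Big\|\sum_{k\le3}z_kv_k\Big\|^2\ge A^2-O(A^{3/2}).
\end{equation}

\emph{Step 4: the limit.} Pass to a subsequence along which $v_k/A\to u_k$ for $k\le3$, and $v_4\to v$. Then $v\ne0$ by \eqref{Gamma}. By Step~2, the vectors $u_1,u_2,u_3$ lie in the plane $v^\perp$. By \eqref{sep},
\begin{equation}\label{sepLimit}
\Big\|\sum_kz_ku_k\Big\|\ge1\quad\text{for all nonzero }z\in\{0,\pm1\}^3 .
\end{equation}
In particular the $u_k$ are unit vectors with $|u_j\cdot u_k|\le1/2$ for $j\ne k$. Three lines through the origin of a plane that meet pairwise at $60^\circ$ or more must meet at exactly $60^\circ$. So $u_1\pm u_2\pm u_3=0$ for some choice of signs, which contradicts \eqref{sepLimit}.
\end{IEEEproof}

\subsection{Case III: $N\ge5$}
\begin{proposition}\label{explicit}
Irredundant networks exist for every $N\ge5$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{appExplicit}.
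\end{IEEEproof}

\begin{theorem}\label{caseIII}
Fix the parameters $(\theta,w)$ of an irredundant network, and let the sensors have a common amplitude limit $A$. For every $\gamma>0$ there is an $A_0$ with the following property. If $A\ge A_0$, then every design that matches orthogonal signaling, in any dimension, satisfies
\begin{equation*}
\max_{i,j}\big|(G/A^2-I)_{ij}\big|\le\gamma .
\end{equation*}
In particular, for large $A$ every design in fewer than $N$ dimensions has $P_e(V)>P_e^\perp$. Hence $d^*(N)=N$ for $N\ge5$.
\end{theorem}
\begin{IEEEproof}
The last two claims follow from the first with $\gamma<1/N$, together with Proposition~\ref{explicit}. By \eqref{PeG} we may take $d=N$. By compactness, it suffices to consider a sequence of matching designs with $A\to\infty$ and $V/A\to U$, and to show that the columns $u_i$ of $U$ are orthonormal.

Call two points of $\{\pm1\}^N$ \emph{neighbors} if they differ in one position. An \emph{edge} is a pair of opposite neighbors. Let $B$ be the sum of $C_{xx'}$ over all edges, with each term evaluated at $s=A$. Under orthogonal signaling, edges have $s=A$ and all other opposite pairs have $s\ge\sqrt2A$. Proposition~\ref{pairs} therefore gives, for a matching design,
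\begin{equation}\label{target}
\Delta(V)\le B+O(e^{-A^2}),\qquad B=O(e^{-A^2/2}).
\end{equation}

\emph{Step 1: distances.} By \eqref{target} and the lower bounds in Proposition~\ref{pairs}, $\|Uz\|\ge1$ for all $z\in\D$. The set $\D$ contains $e_i$ and $e_i-e_j$. It also contains $e_i+e_j$: take an edge in direction $i$, set $x_j=1$ at its positive end, and set $x_j=-1$ at its negative end. Hence
\begin{equation*}
\|u_i\|=1,\qquad\rho\triangleq\max_{i\ne j}|u_i\cdot u_j|\le\tfrac12 .
\end{equation*}
We assume that $\rho>0$ and derive a contradiction.

\emph{Step 2: a lower bound that retains $B$.} Choose $i\ne j$ attaining $\rho$. Since $e_i\pm e_j\in\D$, there are $x^+,x^-$ that differ exactly in positions $i$ and $j$ and satisfy
\begin{equation*}
\xi(x^+)>0>\xi(x^-),\qquad x_i^+x_j^+\,u_i\cdot u_j=-\rho .
\end{equation*}
Fix $y$. For an edge $E=\{x,x'\}$, let $m_E=\min(m_x,m_{x'})$. For a point $x$, let $n_x$ be the positive part of $m_x-\max_{x'}m_{x'}$, where $x'$ runs over the neighbors of $x$.

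Order the edges by increasing $m_E$, breaking ties arbitrarily. For each pair of edges that share a point, delete the earlier one. The remaining edges form a pairwise disjoint family $M$, and
\begin{equation*}
\sum_{E\in M}m_E\ge\sum_Em_E-\sum_{E\sim F}\min(m_E,m_F).
\end{equation*}
Here the last sum runs over unordered pairs of distinct edges that share a point.

If $x\in E\in M$, then $m_x\ge m_E+n_x$. If $x$ lies in no edge of $M$, then $m_x\ge n_x$. So each of the two sums in \eqref{Delta} is at least $\sum_{E\in M}m_E+\min(n_{x^+},n_{x^-})$. Since $\|v_k\|\le A$ for all $k$, Proposition~\ref{pairs} gives $\sum_E\int m_E\ge B$. Therefore
\begin{equation}\label{bonf}
\Delta(V)\ge B-\sum_{E\sim F}\int\min(m_E,m_F)+\int\min(n_{x^+},n_{x^-}).
\end{equation}

\emph{Step 3: the subtracted terms.} Let $E=\{x,x'\}$ and $F=\{x,x''\}$. Put $f'=V(x'-x)$, $f''=V(x''-x)$ and $\lambda=1/(2+2\rho)$. Then $\min(m_E,m_F)\le m_x^{1-2\lambda}m_{x'}^\lambda m_{x''}^\lambda$. Completing the square shows that the integral of this product is at most
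\begin{equation*}
\exp\Big(-\tfrac12\big[\lambda\|f'\|^2+\lambda\|f''\|^2-\lambda^2\|f'+f''\|^2\big]\Big).
\end{equation*}
By Step~1, $\|f'\|^2$ and $\|f''\|^2$ equal $(4+o(1))A^2$, and $\|f'+f''\|^2\le(8+8\rho+o(1))A^2$. Thus
\begin{equation}\label{triple}
\int\min(m_E,m_F)\le\exp\Big(-\frac{A^2}{1+\rho}+o(A^2)\Big).
\end{equation}

\emph{Step 4: the added term.} Let $f=x_i^+u_i+x_j^+u_j$ and $y_0=U(x^++x^-)/2$. Then $\|f\|^2=2-2\rho$ and $y_0-Ux^\pm=\mp f$. If $x'$ is the neighbor of $x$ in direction $k$, then
\begin{equation}\label{voronoi}
\|y-Ux'\|^2-\|y-Ux\|^2=4\big(1+x_ku_k\cdot(y-Ux)\big).
\end{equation}
We evaluate \eqref{voronoi} at $y=y_0$ for $x=x^\pm$. For $k\in\{i,j\}$, both values are $4\rho>0$. For any other $k$ we have $x_k^+=x_k^-$, and the two values are
\begin{equation*}
4(1\mp x_k^+u_k\cdot f)\ge4(1-2\rho)\ge0 .
\end{equation*}
A zero value requires $\rho=1/2$, hence $\|f\|=1$ and $u_k=\pm f$. No two columns of $U$ are parallel, so this occurs for at most one $k$. In that event, moving $y$ slightly in the direction $x_k^+u_k$ makes both values for this $k$ positive and keeps all the others positive.

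Hence there are closed balls $\cal B$ of positive radius, arbitrarily close to $y_0$, on which \eqref{voronoi} is positive for $x=x^\pm$ and all $k$. Fix such a ball. For large $A$, we have $n_{x^\pm}\ge m_{x^\pm}/2$ throughout $A\cal B$. Now
\begin{equation*}
\tfrac12\|f\|^2=1-\rho<\frac1{1+\rho}.
\end{equation*}
Fix $\beta$ strictly between $1-\rho$ and $1/(1+\rho)$. If $\cal B$ is close enough to $y_0$, integrating over $A\cal B$ gives $\int\min(n_{x^+},n_{x^-})\ge e^{-\beta A^2}$ for large $A$.

With \eqref{bonf} and \eqref{triple}, this yields $\Delta(V)\ge B+\frac12e^{-\beta A^2}$ for large $A$. Since $\beta<1$, this contradicts \eqref{target}. Therefore $\rho=0$.
\end{IEEEproof}

\subsection{High SNR Behaviour}
We now measure the cost of using far fewer than $N$ dimensions. Fix $(\theta,w)$ with no ties and with $\D\ne\emptyset$, and take a common amplitude limit $A$. Define
\begin{equation*}
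\delta_d\triangleq\max_U\min_{z\in\D}\|Uz\|,\qquad L_d\triangleq-20\log_{10}\delta_d ,
\end{equation*}
where $U$ runs over $d\times N$ matrices whose columns have norm at most one. The quantity $\delta_d^2$ is the analogue of Verd\'u's asymptotic efficiency \cite{verdu86}.

By Proposition~\ref{pairs}, as $A\to\infty$ the least $\Delta(V)$ in $d$ dimensions is $\Theta(Q(\delta_dA))$, while orthogonal signaling has $\Delta=\Theta(Q(A))$. To reach the error probability that orthogonal signaling has at amplitude $A$, a $d$ dimensional design thus needs amplitude $(1+o(1))A/\delta_d$. So $L_d$ is the limiting horizontal gap, in dB, between the two error curves.

\begin{proposition}\label{random}
Fix $p_1$, and let the $\epsilon_i$ be independent and uniform on $[a,b]$, where $0<a<b<1/2$. There is a $c>0$ such that the following holds with probability tending to one as $N\to\infty$. The network is irredundant, and $\D$ contains every nonzero $z\in\{0,\pm1\}^N$ supported on the first $\lfloor cN\rfloor$ positions.
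\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{appRandom}.
\end{IEEEproof}

\begin{theorem}\label{typical}
Consider the random network of Proposition~\ref{random} with a common amplitude limit $A$. There is a $c_1>0$ such that, with probability tending to one as $N\to\infty$, both of the following hold.
\begin{enumerate}
\item For all $A$ above a threshold that depends on the network, every design in fewer than $N$ dimensions has $P_e(V)>P_e^\perp$.
\item For every $d\le N$,
\begin{equation*}
c_1\frac Nd-20\log_{10}N\le L_d\le6.03\,\frac Nd .
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Statement~1 follows from Proposition~\ref{random} and Theorem~\ref{caseIII}.

For the lower bound in Statement~2, let $k=\lfloor cN\rfloor$, and let $U$ attain $\delta_d$. Note that $\delta_d\le1$, because $e_1\in\D$. The $2^k$ points $\sum_{i\le k}x_iu_i$ lie in a ball of radius $k$ in $\R^d$, and any two are at least $2\delta_d$ apart. Comparing volumes gives $2^k\delta_d^d\le(k+1)^d$, that is,
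\begin{equation}\label{packing}
\delta_d\le(k+1)2^{-k/d}.
\end{equation}

For the upper bound, place at most $n=\lceil N/d\rceil$ sensors on each coordinate axis, with amplitudes $1,\frac12,\dots,2^{1-n}$. For nonzero $z\in\{0,\pm1\}^N$, some coordinate of $Uz$ is a nonzero multiple of $2^{1-n}$. Hence $\delta_d\ge2^{1-n}\ge2^{-N/d}$.
\end{IEEEproof}

\section{Numerical Examples}\label{examples}
The values below follow from the formulas above and involve no simulation. We use a common amplitude limit, and the fact that multiplying $(\theta,w)$ by a positive constant leaves $\D$ unchanged.

\subsection{Three Sensors}
Let $p_1=1/4$ and $(\epsilon_1,\epsilon_2,\epsilon_3)=(0.1,0.25,0.25)$. This is a rescaling of the example in Theorem~\ref{caseI}, so $\delta_1\le1/2$. The amplitudes $(1,\frac12,\frac12)$ attain this bound. The best one dimensional design therefore loses $20\log_{10}2\approx6.02$~dB at high SNR. Two dimensions match orthogonal signaling at every SNR.

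\subsection{Five Sensors}
Let $p_1=4/5$ and $(\epsilon_1,\dots,\epsilon_5)=(\frac13,\frac15,\frac19,\frac1{17},\frac1{33})$. This is a rescaling of the network in Appendix~\ref{appExplicit}. At high SNR, every four dimensional design is strictly worse than orthogonal signaling.

Nevertheless $L_4=0$. Indeed, the four standard basis vectors of $\R^4$ together with $\frac12(1,1,1,1)$ preserve the minimum distance \cite{ross92}. The cost of the last dimension is thus real, but it does not appear in the error exponent.

\subsection{Twenty Sensors}
Let $N=2k$, $\theta=-1$ and $w_i=w_{k+i}=2^{i-1}$ for $i\le k$. The ideal rule is then the classical comparison of two $k$ bit integers. For distinct $x,x'\in\{\pm1\}^k$ with $\sum_i2^{i-1}(x_i-x_i')>0$, the vectors $(x,-x')$ and $(x',-x')$ are opposite. So \eqref{packing} applies with $k=N/2$, and
\begin{equation*}
L_d\ge3.01\,N/d-20\log_{10}(N/2+1).
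\end{equation*}
With twenty sensors, every one dimensional design loses more than $39$~dB at high SNR.

\section{Conclusions and Future Work}\label{conclusions}
The bandwidth saving observed in \cite{sta24} is available in every network of two or three sensors. For each larger number of sensors, some networks admit no saving at all. With a common amplitude limit and high SNR, the same holds for most large networks in our random model. There every optimal design is asymptotically orthogonal, and a single shared dimension costs a number of decibels linear in $N$.

These results concern deterministic binary constellations and one source symbol at a time. The lower bounds apply at large amplitudes, where the absolute differences in error probability can be very small. We have not estimated the amplitude at which they take effect, and it would be useful to know how many dimensions are needed at moderate SNR. We also leave open the sharp constant in Theorem~\ref{typical}. Finally, Theorem~\ref{caseI} shows that two dimensions match orthogonal signaling for three sensors, but it does not decide whether they always attain the optimum over all dimensions.

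\appendices
\section{Proof of Proposition~\ref{path}}\label{appPath}
We differentiate along the path of covariance matrices, as in the work of Price \cite{price58} and Slepian \cite{slepian62}. Let $Y_s\sim{\cal N}(0,G(s))$. If $F_s(t)$ is smooth in $(s,t)$, and it and its derivatives grow at most exponentially in $t$, then Gaussian integration by parts gives
\begin{equation*}
\frac d{ds}\E F_s(Y_s)=\E\Big[\partial_sF_s+\tfrac12\sum_{i,j}H_{ij}\partial_i\partial_jF_s\Big](Y_s).
\end{equation*}
Take $F_s=\psi(W)$, where $W$ is formed from $G(s)$ and $\psi(a)=\sqrt{a^2+\gamma^2}$ with $\gamma>0$. By \eqref{W}, $\partial_sW=-\frac12\sum_{i,j}H_{ij}\partial_i\partial_jW$. The terms containing $\psi'$ cancel, and so
\begin{equation}\label{deriv}
\frac d{ds}\E\psi(W)=\tfrac12\sum_{i,j}H_{ij}\,\E\big[\psi''(W)\,\partial_iW\,\partial_jW\big].
\end{equation}

We have $\partial_iW=2W_i^+-W=W-2W_i^-$. If sensor $i$ is positive, then at each $t$ either $W_i^+\ge0$ or $W_i^-\le0$. In both cases $\partial_iW\ge-|W|$. For two positive sensors it follows that
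\begin{equation*}
\partial_iW\,\partial_jW\ge-|W|\big(|\partial_iW|+|\partial_jW|\big).
\end{equation*}
Insert this bound in \eqref{deriv} and integrate over $[0,s_1]$. The function $|a|\psi''(a)=|a|\gamma^2(a^2+\gamma^2)^{-3/2}$ is at most one, and it tends to zero for every $a$ as $\gamma\to0$. By dominated convergence, $\E|W|$ at $s_1$ is at least $\E|W|$ at $0$. The result follows from \eqref{PeG}.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{explicit}}\label{appExplicit}
Take $w_i=i/2$, and choose $\theta$ so that
\begin{equation*}
\xi(x)=\sum_{i:\,x_i=1}i-q+\tfrac12 ,
\end{equation*}
where $q=N+2$ if $N\ne6$, and $q=9$ if $N=6$. There are no ties. Say that a set of sensors \emph{wins} if the sum of its elements is at least $q$.

For each $i<N$, we first find a set $T$ that avoids $i$ and $i+1$ and has sum $n=q-i-1$. Then $T\cup\{i+1\}$ wins, while $T\cup\{i\}$ and $T$ lose. This shows that $e_{i+1}-e_i$ and $e_{i+1}$ lie in $\D$.

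For $N\ne6$, we have $2\le n\le N$, and we take $T=\{n\}$ unless $n\in\{i,i+1\}$. If $n=i$, then $N=2i-1$ and $i\ge3$, and we take $\{1,i-1\}$. If $n=i+1$, then $N=2i$ and $i\ge4$, and we take $\{2,i-1\}$. For $N=6$ and $i=1,\dots,5$, we take $\{3,4\}$, $\{6\}$, $\{5\}$, $\{1,3\}$ and $\{3\}$, respectively.

The set $\{2,q-3\}$ loses, and it wins when sensor~1 is added. Hence $e_1\in\D$.

Finally, let $i>j+1$. Choose $T$ avoiding $j$ and $j+1$ such that $T\cup\{j+1\}$ wins and $T\cup\{j\}$ loses. If $i\notin T$, put $T'=T$. Otherwise, obtain $T'$ from $T$ by replacing $i$ with $j+1$. In both cases $T'$ avoids $i$ and $j$, the set $T'\cup\{i\}$ wins, and $T'\cup\{j\}$ loses. Thus $e_i-e_j\in\D$. Since $\D=-\D$, the network is irredundant.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{random}}\label{appRandom}
We use the following theorem of Lueker \cite{lueker98}. There is a $c_0>0$ such that, for $n$ independent variables uniform on $[-1,1]$, with probability tending to one every point of $[-\frac12,\frac12]$ lies within $e^{-c_0n}$ of one of their subset sums.

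The $w_i$ are independent, with a density that is bounded above and away from zero on its support $[w_-,w_+]\subset(0,\infty)$. In particular, almost surely there are no ties. Let $J_1,J_2,J_3$ be the first three consecutive blocks of $\lfloor N/3\rfloor$ sensors.

\emph{Step 1: signed sums are dense.} We claim that, for some $c\in(0,1/4)$ and with probability tending to one, each block $J$ has the following property. Every $\zeta$ with $|\zeta|\le|\theta|+w_+$ lies within $e^{-2cN}$ of $\sum_{k\in J}x_kw_k$ for some signs $x_k$.

Let $\alpha=w_-/(10w_+)$, and fix $\lfloor\alpha N\rfloor$ disjoint pairs in $J$. Let $y_l$ be the difference of the two weights in pair $l$. The $y_l$ are independent, and their density is bounded away from zero on $[-\ell,\ell]$, where $\ell=(w_+-w_-)/2$. So their law is a mixture with a component that is uniform on $[-\ell,\ell]$. With probability tending to one, $\Omega(N)$ of them are drawn from this component.

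Split those into $\lceil2w_+/\ell\rceil$ batches of size $\Omega(N)$, and apply Lueker's theorem to each batch. Adding the approximations shows that every point of $[-w_+,w_+]$ lies within $e^{-\Omega(N)}$ of a subset sum of the $y_l$.

Now sign each pair so that it contributes $-y_l$. The pairs then contribute at most $\alpha Nw_+$ in modulus. The unpaired sensors of $J$ have total weight at least $(\lfloor N/3\rfloor-2\alpha N)w_-$. For large $N$ this exceeds $\alpha Nw_++|\theta|+w_+$. Switching their signs one at a time from $-1$ to $1$ therefore brings the whole sum within $w_+$ of $\zeta$ at some stage. Reversing both signs in pair $l$ adds $2y_l$ to the sum, and a suitable set of reversals leaves an error $e^{-\Omega(N)}$. This proves the claim.

\emph{Step 2: membership in $\D$.} Let $z\in\{0,\pm1\}^N$ be nonzero, with support disjoint from some block $J$. Sign the sensors outside both $J$ and this support greedily, so that their weighted sum has modulus at most $w_+$. Then sign $J$ using Step~1. We obtain $x^0\in\{0,\pm1\}^N$ that vanishes exactly on the support of $z$ and satisfies $|\theta+w\cdot x^0|\le e^{-2cN}$. If $|w\cdot z|>e^{-2cN}$, then $x^0+z$ and $x^0-z$ are opposite, so $z\in\D$.

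For each fixed $z\ne0$, the bounded density gives
\begin{equation*}
\Pr\big(|w\cdot z|\le e^{-2cN}\big)=O(e^{-2cN}).
\end{equation*}
Apply this to all $z$ with at most two nonzero entries, and to all $z$ supported on the first $\lfloor cN\rfloor$ positions. Each of these supports misses some block. There are $O(N^2+3^{cN})$ such vectors, and $3<e^2$, so the union bound completes the proof.\hfill$\blacksquare$

\end{document}
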